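# Lower Bounds for Data Migration and Open Shop Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

In the data migration problem, the edges of a transfer graph have lengths and release times. They must be processed without preemption so that adjacent edges never overlap, and the goal is to minimize the weighted sum of vertex completion times. Gandhi, Halldórsson, Kortsarz and Shachnai gave an algorithm for this problem and for its special case $O|r_j|\sum w_jC_j$, with a ratio that now stands at 4.96. On the negative side, only MAX-SNP hardness was known.

Assuming the Unique Games Conjecture, we show that data migration is NP-hard to approximate within any factor below $23/18>1.277$, and $O|r_j|\sum C_j$ within any factor below $(2\mathrm e+2)/(2\mathrm e+1)>1.155$. Without the conjecture we obtain the factors $11/10$ and $1.045$. These reductions use release times.

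We also give two unconditional examples. Every relaxation of data migration with release times that admits preemptive schedules has integrality gap at least 2. When the algorithm of Gandhi et al. is run with any single local wait function, and its LP solution and tie-breaking are chosen adversarially, its ratio is at least 4.56.

**Key Words and Phrases:** Data migration, open shop, scheduling, hardness of approximation, integrality gap, wait functions.

## 1 Introduction

When a storage system changes its data layout, objects must be moved between disks, and a disk can serve only one transfer at a time. The *data migration problem* represents disks by vertices and transfers by edges. We consider the objective of minimizing the weighted sum of the times at which the disks finish. Non-preemptive open shop scheduling is the case of a bipartite graph with all the weight on one side.

Kim [10] gave a 9-approximation for data migration without release times, and Queyranne and Sviridenko [17] gave a 5.83-approximation for $O|r_j|\sum w_jC_j$. Gandhi, Halldórsson, Kortsarz and Shachnai [6] improved both results and introduced release times on the edges. Their algorithm solves a linear program, makes each edge wait for a prescribed time, and schedules greedily. They stated a ratio of 5.06; a corrigendum [7] repaired the analysis and obtained 4.96. Better ratios are known for unit lengths (2.618 by Mestre [15] and 2.617 by Rohwedder and Schnaars [18]) and for preemptive schedules ($2+\epsilon$ by Lindermayr et al. [12]).

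Much less is known about how far these results can be improved. Hoogeveen et al. [8] proved that $O||\sum C_j$ is MAX-SNP hard, and we know of no explicit hardness factor for either problem. For the open shop makespan, the factor $5/4$ of Williamson et al. [20] was recently raised to $4/3$ by Ma et al. [13]. Such results do not carry over to sums, since they need only one late job. The $2-\epsilon$ hardness of concurrent open shop [19] does not carry over either, since there a job may use many machines at once.

**Our Contribution** Our main results are the following hardness factors (Theorems 4.4 and 5.3). Approximation within any smaller constant is NP-hard.

| Problem, with release times | Assuming the Unique Games Conjecture | Without it |
|---|---|---|
| Data migration, bipartite graph, weights 0 and 1 | $23/18>1.277$ | $11/10$ |
| Open shop, unit job weights | $(2\mathrm e+2)/(2\mathrm e+1)>1.155$ | $(4\mathrm e+12)/(4\mathrm e+11)>1.045$ |

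A proof of the conjecture was announced in 2026 [16]. Granting that proof, the middle column needs no assumption. We obtain no hardness factor for instances whose release times are all zero.

The reductions use very short edges with release times. A vertex can have any number of these at negligible cost in load, yet each needs a moment when both of its endpoints are free. Given a coloring of an input graph, the long edges can be ordered to provide such moments. If the graph has no large independent set, long edges get in the way almost everywhere. The remaining defense is the one used in [6], namely to make the long edges wait, and most of the analysis bounds what waiting can save.

Several ingredients have precedents. Short operations held up by long ones drive the flow shop and job shop lower bounds in [14, 13], and [14] also starts from graph coloring. Reducing to solutions that treat all copies of a gadget alike is in the spirit of Kumar et al. [11]. The exponential weights in Section 5 follow the single-machine examples for the benefit of preemption; see Epstein and Levin [4].

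Section 6 gives larger bounds for the known techniques. A relaxation that admits preemptive schedules, as those of [6, 12] do, cannot certify a ratio below 2. No single local wait function brings the algorithm of [6] below 4.56 under adversarial choices of LP solution and tie-breaking, even on open shops without release times. The latter bound does not cover taking the best of several wait functions.

## 2 Problems and Tools

**Data Migration Problem** Each edge $e$ has a positive integer length $p_e$ and an integer release time $r_e\ge0$. Each vertex $v$ has a weight $w_v\ge0$. A schedule gives each edge an interval of length $p_e$ that starts no earlier than $r_e$, and adjacent edges get intervals with disjoint interiors. The completion time $C_v$ is the latest end of an edge at $v$. The cost is $\sum_v w_vC_v$.

**Open Shop Scheduling Problem** Here the graph is bipartite, and its sides are the jobs and the machines. Machines have weight 0, and all edges at a job have the same release time. As in [6], operations of length 0 impose no constraint, so we omit them.

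### 2.1 Almost colorable graphs

The problem $\mathrm{Gap}(q,\eta)$ is to distinguish two cases for an $n$-vertex graph $G$.

- YES: some set $U$ of at least $(1-\eta)n$ vertices has a proper coloring $\chi:U\to[q]$.
- NO: every independent set has at most $\eta n$ vertices.

We use the following known results. Part (a) is due to Bansal and Khot [1]. Part (b) is a consequence of the 2-to-2 Games Theorem; see [9] and [3].

**Theorem 2.1** *Let $\eta>0$. (a) Under the Unique Games Conjecture, $\mathrm{Gap}(2,\eta)$ is NP-hard. (b) $\mathrm{Gap}(4,\eta)$ is NP-hard.*

Call two pairs $(x,i),(y,j)\in V(G)\times[q]$ *linked* if $x=y$ and $i\ne j$, or if $xy\in E(G)$ and $i=j$. In the YES case, no two of the pairs $(x,\chi(x))$ are linked. In the NO case we use the next lemma.

**Lemma 2.2** *Give each vertex of a NO graph one of $T$ types. Then all but $T\eta n$ vertices $x$ are* typical*, in the following sense: for all $i,j\in[q]$, some $y$ of the same type as $x$ has $(y,j)$ linked to $(x,i)$.*

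**Proof:** If $x$ has a neighbor $x'$ of its own type, take $y=x'$ when $i=j$ and $y=x$ otherwise. The vertices of a given type that have no such neighbor form an independent set. □

### 2.2 Probes

It is convenient to allow a second kind of edge. A *probe* $uv$ has an integer release time $r\ge1$. It is executed at a single instant $t\ge r$, which must not be interior to the interval of an ordinary edge at $u$ or at $v$. It counts towards both $C_u$ and $C_v$. Probes do not obstruct one another. We call the ordinary edges *long*.

**Lemma 2.3** *Let $I$ have $m$ probes. Form $I_N$ by multiplying all lengths and release times by $N$ and turning each probe into an edge of length 1. Then $\mathrm{OPT}(I_N)\ge N\cdot\mathrm{OPT}(I)$. If $I$ has a schedule of cost $Z$ with integer times, then $\mathrm{OPT}(I_N)\le(N+2m)Z$.*

**Proof:** Given a schedule for $I_N$, execute each probe at the start of its unit edge and divide all times by $N$. This proves the first claim.

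For the second, a long edge that occupied $[s,s+p]$ now starts at $(N+m)s+m$, so it ends by $(N+m)(s+p)$. If the $j$-th probe was executed at $t$, its unit edge now ends at $(N+m)t+j$. Adjacent edges do not overlap, and release times are respected. A completion time $C\ge1$ becomes at most $(N+m)C+m\le(N+2m)C$. □

A *unit* is a connected component of the spanning subgraph formed by the long edges. In our reductions, every probe joins two different units, and the positive weights within a unit are equal. The weights are rationals that do not depend on $G$, so we may scale them to bounded integers.

**Lemma 2.4** *Such an instance can be replaced by one with weights 0 and 1 and the same optimum. Schedules with integer times carry over at the same cost.*

**Proof:** Replace a unit of weight $\omega$ by $\omega$ copies, in which the weighted vertices have weight 1. Replace each probe by probes between all copies of its endpoints. A schedule of the original instance can be run on all copies at once. Conversely, keeping only the cheapest copy of each unit gives a schedule of the original instance of no greater cost. □

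Both transformations preserve bipartiteness and the open shop structure. Taking $N\ge m/\eta$ loses only a factor $1+2\eta$. It therefore suffices to prove our gaps for weighted instances with probes, using integer times in the YES case.

## 3 Reduction

Let $G$ be an instance of $\mathrm{Gap}(q,\eta)$, let $L$ be a constant, and put $Q=q(q+1)/2$.

For each $x\in V(G)$ and each *level* $k\in[L]$, create a star. Its center has weight 0. Its leaves $(x,i,k)$, for $i\in[q]$, have weight $2^{-k}$. Its $q$ edges are long, with length $2^k$ and release time 0.

For each $k<L$ and each ordered linked pair $(x,i),(y,j)$, join $(x,i,k)$ to $(y,j,k+1)$ by a probe with release time $2^k$.

The graph is bipartite: one side consists of the leaves of odd levels and the centers of even levels. A star on its own costs $Q$, in whichever order its edges are processed. A coloring of $G$ will supply orders in which the probes cost nothing.

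## 4 Analysis

**Lemma 4.1** *In the YES case there is a schedule with integer times and cost at most $(1+\eta)QLn$.*

**Proof:** Process the edges of each star consecutively. For $x\in U$, start at time 0 with the leaf $(x,\chi(x),k)$, and call this leaf *leading*. For $x\notin U$, start at time $2^k$. All long edges of level $k$ then start and end at multiples of $2^k$. The edge of a non-leading leaf starts at $2^k$ or later.

Consider a probe between a leaf $u$ of level $k$ and a leaf $v$ of level $k+1$. If $v$ is not leading, execute it at time $2^k$. If $v$ is leading, execute it at time $2^{k+1}$, when the edge of $v$ ends. In that case $u$ is not leading, since the two pairs are linked, so the edge of $u$ ends no earlier than $2^{k+1}$.

In both cases the probe is feasible and delays neither endpoint. A star thus costs $Q$ if $x\in U$, and $Q+q\le2Q$ otherwise. □

Now consider the NO case and fix any schedule. In the star of $x$ at level $k$, order the leaves by the starting times of their long edges. Let the first two edges start at $\sigma_k2^k$ and $\tau_k2^k$, so that $\tau_k\ge\sigma_k+1$. Define the *state* of the star by

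$$z_k=\begin{cases}0&\text{if }\sigma_k<1/2,\\1&\text{if }\sigma_k\ge1/2\text{ and }\tau_k<2,\\2&\text{if }\sigma_k\ge1/2\text{ and }\tau_k\ge2.\end{cases}$$

The *type* of $x$ lists, for every level, the state and the indices of the first two leaves. There are at most $T=(3q^2)^L$ types. Let $F_k$ and $F'_k$ be the contributions of the first and second leaf to the cost, that is, their completion times divided by $2^k$.

**Lemma 4.2** *For a typical vertex $x$, the following hold.*

1. *$F'_k\ge2+z_k/2$ and $F_k\ge1$. If $z_k\ne0$, then $F_k\ge3/2$.*
2. *If $k<L$ and $z_{k+1}=0$, then $F_k\ge2$.*
3. *If $k>1$, $z_{k-1}=1$ and $z_k=0$, then $F_k\ge5/4$.*

**Proof:** Part 1 follows from $F_k\ge\sigma_k+1$ and $F'_k\ge\tau_k+1\ge\sigma_k+2$.

For part 2, Lemma 2.2 gives a probe from the first leaf of $x$ at level $k$ to the first leaf at level $k+1$ of some $y$ of the same type. The long edge of the latter leaf starts before the probe's release time $2^k$, and it has length $2^{k+1}$. Hence the probe is executed no earlier than $2^{k+1}$.

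For part 3, Lemma 2.2 gives a probe from the first leaf of $x$ at level $k$ to the second leaf at level $k-1$ of some $y$ of the same type. The long edge of the former leaf starts before the release time $2^{k-1}$. So the probe is executed at a time $t\ge2^k$. The star of $y$ at level $k-1$ is in state 1, so its second edge starts in $[\frac32\cdot2^{k-1},2^k)$. That edge has started before $t$, and must therefore have ended by $t$. Thus $t\ge\frac52\cdot2^{k-1}=\frac54\cdot2^k$. □

By part 2, a first leaf can finish early only if the next level waits. The following lemma weighs this saving against the cost of waiting.

**Lemma 4.3** *The stars of a typical vertex cost at least $\beta_qL-2$ in total, where $\beta_2=23/6$ and $\beta_q=Q+1$ for $q\ge3$.*

**Proof:** First let $q\ge3$. The leaves other than the first cost at least $Q-1+(q-1)\sigma_k$ together. This is at least $Q-1$ always, and at least $Q$ if $z_k\ne0$. For $k<L$ we have $F_k\ge2$ unless $z_{k+1}\ne0$, in which case $F_k\ge1$. Each such saving of 1 is repaid at level $k+1$. Since $F_L\ge1$, the total is at least $(Q+1)L-1$.

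Now let $q=2$, and put $d_k=F_k+F'_k-4$. Lemma 4.2 gives:

- If $z_k\ne0$, then $d_k\ge0$. If also $z_{k+1}=0$, then $d_k\ge z_k/2$.
- If $z_k=0$, then $d_k\ge-1$. This improves to $d_k\ge0$ if $z_{k+1}=0$, and to $d_k\ge-3/4$ if $z_{k-1}=1$.

Cut the sequence $z_1,\dots,z_L$ wherever a zero is followed by a non-zero. In each piece only the last level can have $d_k<0$, so the $d_k$ of a piece sum to at least $-1$.

A piece other than the first and the last consists of a non-empty run of non-zeros followed by a non-empty run of zeros. Its last non-zero level has $d_k\ge1/2$, so its sum is at least $-1/2$. If the piece has length 2, it is $(1,0)$ or $(2,0)$, and its sum is at least $-1/4$ or $0$, respectively. In every case the sum is at least $-1/6$ times the length of the piece. Hence $\sum_kd_k\ge-L/6-2$, which is the claim. □

By Lemmas 2.2 and 4.3, every schedule in the NO case costs at least $(1-T\eta)(\beta_qL-2)n$. Choose $L$ large and then $\eta$ small. The ratio of this bound to that of Lemma 4.1 approaches $\beta_q/Q$, which is $23/18$ for $q=2$ and $11/10$ for $q=4$. Theorem 2.1 and Lemmas 2.3 and 2.4 now give our main result.

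**Theorem 4.4** *Under the Unique Games Conjecture, data migration with release times is NP-hard to approximate within any constant below $23/18$. Without the conjecture, it is NP-hard to approximate within any constant below $11/10$. Both statements hold for simple bipartite graphs with weights 0 and 1.*

## 5 Open Shop Scheduling

The instances above have weight on both sides of the graph, so the open shop needs a different construction. Fix an integer $P\ge2$, and let

$$\omega_r=\frac1P\Big(1+\frac1P\Big)^{P-r}\quad(r\in[P]),\qquad A=\sum_{r=1}^P\omega_r=\Big(1+\frac1P\Big)^P-1 .$$

The machines are the pairs $(x,i)\in V(G)\times[q]$. Each vertex $x$ owns the following jobs.

- A *main job* of weight 1 and release time 0. It has a long edge of length $P$ to each of the machines $(x,1),\dots,(x,q)$.
- For each $i\in[q]$ and $r\in[P]$, a job $(x,i,r)$ of weight $\omega_r/q$ and release time $r$. It has a probe to every machine linked to $(x,i)$.

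For integers $0\le s\le P$, define $h(s)=s+\sum_{r>s}(s+P-r)\omega_r$. Summing the geometric series gives $\sum_{r>s+1}\omega_r=P\omega_{s+1}-1$, and so

$$h(s+1)-h(s)=1+\sum_{r>s+1}\omega_r-(P-1)\omega_{s+1}=\omega_{s+1}.$$

Since $h(P)=P$, it follows that

$$h(s)\ge h(0)=\sum_r(P-r)\omega_r=P-A. \tag{1}$$

**Lemma 5.1** *In the YES case there is a schedule with integer times and cost at most $\big(P(q+A)-(P-A)/q+2\eta P\big)n$.*

**Proof:** Process the edges of each main job consecutively. For $x\in U$, start at time 0 on the machine $(x,\chi(x))$, which we call leading. For $x\notin U$, start at time $P$. Execute a probe at time $P$ if its machine is leading, and at its release time otherwise.

Every job $(x,i,r)$ completes by time $P$. For $x\in U$, the job $(x,\chi(x),r)$ meets no leading machine and completes at time $r$. By (1), the jobs of such an $x$ cost at most $qP+AP-(P-A)/q$. The jobs of any other vertex cost at most $(q+1)P+AP$, which exceeds this by at most $2P$. □

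**Lemma 5.2** *In the NO case every schedule costs at least $(1-q(P+1)\eta)\,P(q+A)\,n$.*

**Proof:** Suppose that the main job of $x$ starts at time $t$ on the machine $(x,j)$. The type of $x$ is $(j,s)$, where $s=\min\{\lfloor t\rfloor,P\}$. There are $q(P+1)$ types.

Let $x$ be typical. Its main job completes no earlier than $s+qP$. Each job $(x,i,r)$ has a probe on a machine $(y,j)$, where $y$ has the same type as $x$. If $r>s$, the long edge on that machine starts in $[s,r)$. It ends no earlier than $s+P\ge r$, so the job completes no earlier than $s+P$.

By (1), the jobs of $x$ therefore cost at least

$$qP+\sum_rr\omega_r+h(s)\ \ge\ qP+\sum_rr\omega_r+\sum_r(P-r)\omega_r=P(q+A).$$

Lemma 2.2 completes the proof. □

As $P$ grows, $A$ tends to $\mathrm e-1$. For large $P$ and small $\eta$, the ratio of the two bounds thus approaches $(q+\mathrm e-1)/(q+\mathrm e-1-1/q)$. Applying Theorem 2.1 and Lemmas 2.3 and 2.4, we have shown

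**Theorem 5.3** *Under the Unique Games Conjecture, $O|r_j|\sum C_j$ is NP-hard to approximate within any constant below $(2\mathrm e+2)/(2\mathrm e+1)$. Without the conjecture, it is NP-hard to approximate within any constant below $(4\mathrm e+12)/(4\mathrm e+11)$.*

## 6 Limits of the Known Techniques

Let $E(v)$ be the set of edges at $v$, and let $p(S)=\sum_{e\in S}p_e$. The linear program of [6] minimizes $\sum_vw_vC_v$ over non-negative variables. Its constraints are $C_v\ge p(E(v))$, $C_v\ge C_e$ and $C_v\ge r_e+p_e$ for $e\in E(v)$, together with

$$\sum_{e\in S}p_eC_e\ge\frac12\Big(p(S)^2+\sum_{e\in S}p_e^2\Big)\qquad\text{for all }v\text{ and }S\subseteq E(v). \tag{2}$$

The completion times of any schedule, preemptive or not, satisfy these constraints.

### 6.1 Preemptive relaxations

For each $c\in[L]$, take a vertex $u_c$ of weight $1/(c(c+1))$. Join it to a private vertex of weight 0 by a long edge of length $c$, released at time 0. For all $c<d$, join $u_c$ and $u_d$ by a probe released at time $c$. Let $I_N$ be the scaled instance of Lemma 2.3, with $m$ unit edges.

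A preemptive schedule for $I_N$ can alternate between $N$ steps of the long edges and $m$ steps for the unit edges released so far. It completes $u_c$ by time $(N+m)c$, so its cost is at most $(N+m)\ln(L+1)$.

Now take any non-preemptive schedule for the instance with probes. Suppose that the long edge of $u_d$ starts at $s$, and put $a=\min\{\lfloor s\rfloor+1,d\}$ and $b=d+1$. For $a\le c<d$, the probe $u_cu_d$ is released while this edge is running. Hence $u_a,\dots,u_d$ all complete no earlier than $s+d\ge a+b-2$. Together they cost at least

$$(a+b-2)\Big(\frac1a-\frac1b\Big)\ \ge\ 2\ln\frac ba-2\Big(\frac1a-\frac1b\Big),$$

where we used $t-1/t\ge2\ln t$ for $t\ge1$.

Apply this with $d=L$, then with $d=a-1$, and so on. The bounds telescope to at least $2\ln(L+1)-2$. Using Lemma 2.3, and letting $N$ and then $L$ grow, we obtain

**Theorem 6.1** *For every $\epsilon>0$, some instance of data migration with release times has a non-preemptive optimum at least $2-\epsilon$ times its preemptive optimum. Hence every relaxation whose value is at most the preemptive optimum has integrality gap at least 2.*

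### 6.2 An example for every local wait function

The algorithm of [6] takes an optimal LP solution $C^*$ and a number of waiting steps $W_e\ge0$ for each edge. In each time step it scans the unstarted edges in non-decreasing order of $C^*_e$. It starts an edge if that edge has waited $W_e$ steps and no adjacent edge is being processed. After the scan, each unstarted edge with no adjacent edge in process waits for one step.

Call a wait function *local* if, for some $R$, the value $W_e$ depends only on the isomorphism type of the radius-$R$ neighborhood of $e$, labeled with lengths, release times and LP values. Both wait functions of [6] are local. Let

$$\alpha^*=\min_{z>1}\frac{2z^3-z^2+z}{z^2-1}=4.5604\ldots,$$

and fix a rational $\alpha$ with $4<\alpha<\alpha^*$. We use a recurrence similar to the one in the lower bound for online bidding [2]. Set $c_0=1$ and $M_0=0$, write $S_k=c_0+\dots+c_k$, and define

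$$M_{k+1}=\alpha c_k-S_k,\qquad c_{k+1}=(M_k+M_{k+1})/2 .$$

**Lemma 6.2** *There is an index $K$ with $M_{K+1}\le M_K$.*

**Proof:** Otherwise all $c_k$ are positive, so $S_k\ge1$. Eliminating $M$ and $c$ gives $2S_{k+1}=(\alpha+1)S_k-S_{k-1}-\alpha S_{k-2}$, with $S_{-1}=S_{-2}=0$. Hence

$$\sum_kS_kx^k=\frac{2}{2-(\alpha+1)x+x^2+\alpha x^3}.$$

The radius of convergence lies in $(0,1]$. By Pringsheim's theorem [5], it is a singularity of the series, and thus a root of the denominator. But $x=1$ is not a root. A root $x=1/z$ with $z>1$ would give $\alpha=(2z^3-z^2+z)/(z^2-1)\ge\alpha^*$. □

Take the least such $K$. Then $1=c_0<\dots<c_K$, and $m_k=M_k-M_{k-1}$ is positive for $1\le k\le K$. Moreover,

$$S_k+M_{\min\{k+1,K\}}\ge\alpha c_k\qquad(0\le k\le K). \tag{3}$$

**The instance** Jobs and edges have classes $0,\dots,K$, and all release times are 0. A job of class $k$ has $c_k/\ell_k$ edges, each of class $k$ and length $\ell_k$. A machine has $\nu_k$ edges of class $k$, where $\nu_0=1$ and $\nu_k=m_k/\ell_k-2$ for $k\ge1$.

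Fix $0<\delta<1$. Choose rationals $\ell_K,\dots,\ell_0$, in this order, so that the counts above are positive integers, $\ell_k\le\ell_{k+1}/2$, and

$$\Big(K+1+\sum_{j>k}\nu_j\Big)\ell_k\le\delta/3. \tag{4}$$

Take a time step that divides every $\ell_k$, which amounts to scaling the lengths to integers.

These degrees define an infinite tree. Root it at a job, and cut it off at a large even depth, so that the leaves are jobs. The root has weight 1 and all other vertices have weight 0. If the root has class $k$, the optimum is $c_k$.

Give the jobs and edges of class $k$ the LP value $c_k$, and give all machines one sufficiently large value. Constraint (2) holds at a job, because its edges can all be completed by their LP value. At a machine, process the classes in increasing order, each in random order. An edge of class $k\ge1$ has expected completion time at most $M_{k-1}+\ell_0+(m_k-\ell_k)/2\le c_k$, and the edge of class 0 completes at $\ell_0\le c_0$. So (2) holds there as well. The other constraints are immediate. The solution is optimal, since the LP value of the root equals its total length.

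Away from the leaves, a local wait function gives all edges of class $k$ the same waiting time $W_k$. This value depends neither on the root nor on the depth. We first analyze the run in which *every* edge of class $k$ has waiting time $W_k$.

Each edge is either the parent edge or a child edge of its machine. Break ties within a class by scanning child edges first. Write $j\prec k$ if $(W_j,j)$ is lexicographically smaller than $(W_k,k)$. The *plan* of a machine processes its child edges of each class as one uninterrupted block, in scanning order. The blocks appear in the order $\prec$, and block $k$ is preceded by a total idle time of exactly $W_k$. Let

$$\theta_k=W_k+\sum_{j\prec k}\nu_j\ell_j+(\nu_k-1)\ell_k .$$

In every plan, all child edges of class $k$ start by $\theta_k$. If the parent edge of the machine has class $k$, then block $k$ ends exactly at $\theta_k$.

**Lemma 6.3** *Each machine follows its plan until its parent edge starts. No parent edge of class $k$ starts before $\theta_k$.*

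**Proof:** We use induction over the time steps, and within a step over the scanning order. Let $v$ be a machine whose parent edge has not started.

Consider an unstarted child edge $vx$ of class $k$. By induction, the current time is at most $\theta_k$. The other edges at the job $x$ are parent edges of class $k$. They do not start before $\theta_k$, and they are scanned after $vx$. So $x$ has been idle so far, and $vx$ has waited exactly when $v$ was idle. Thus $vx$ becomes ready when the idle time of $v$ reaches $W_k$. The machine takes ready child edges in scanning order, which is its plan.

If the parent edge of $v$ has class $k$, it is not ready before the idle time of $v$ reaches $W_k$. From then until $\theta_k$, the machine processes child edges of classes at most $k$. All of these are scanned before the parent edge. □

**Lemma 6.4** *Let $\varphi_k=W_k+c_k-\delta$. A root of class $k$ completes no earlier than*

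$$\varphi_k-\delta+\sum_{1\le j\le K:\ W_j<\varphi_k}m_j .$$

**Proof:** All machines adjacent to the root have the same plan, up to the names of the edges. By Lemma 6.3, an edge of the root starts no earlier than $\theta_k$. It starts either when this plan is idle, or when the plan would start an edge of class greater than $k$.

At most $\sum_{j>k}\nu_j$ edges of the root start in the second way. At most $K+1$ start in idle time and run into a block. The remaining edges lie in disjoint intervals of the plan's idle time after $\theta_k$. By (4), their total length is at least $c_k-\delta$.

When the root completes, the plan has therefore been idle for at least $\varphi_k$. It has also finished every block $j$ with $W_j<\varphi_k$. Block $j\ge1$ has length at least $m_j-3\ell_j$, and $3\sum_j\ell_j\le\delta$ by (4). □

Let $k$ be the least index such that $k=K$ or $W_{k+1}<\varphi_k$, and give the root class $k$. For $j<k$ we have $W_{j+1}\ge W_j+c_j-\delta>W_j$. Hence $\varphi_k\ge S_k-(k+1)\delta$, and $W_j<\varphi_k$ for all $j\le\min\{k+1,K\}$. By Lemma 6.4 and (3), the root completes no earlier than

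$$\alpha c_k-(K+2)\delta\ \ge\ \big(\alpha-(K+2)\delta\big)c_k .$$

It remains to account for the edges near the leaves, whose true waiting times may differ from $W_k$. Within one step, a scanning decision can influence another only along a sequence of adjacent edges taken in scanning order. Along such a sequence, the class or the kind of edge (parent or child) changes at most $2K+1$ times. Between changes, the edges are siblings in the tree. A difference between the two runs thus moves towards the root by $O(K)$ tree levels per step.

The number of steps before time $\alpha c_K$ does not depend on the depth. In a deep enough tree, the two runs therefore agree at the root until that time, and the bound above holds for the true run. Letting $\alpha\to\alpha^*$, with $\delta$ small in terms of $K$, we have shown

**Theorem 6.5** *For every local wait function and every $\epsilon>0$, there are an open shop instance with all release times 0, an optimal LP solution, and a tie-breaking order for which the algorithm of [6], run with that wait function, returns a schedule of cost at least $(\alpha^*-\epsilon)\mathrm{OPT}$. Here $\alpha^*>4.56$.*

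## References

[1] N. Bansal and S. Khot. Optimal long code test with one free bit. *Proc. FOCS*, 2009.

[2] M. Chrobak, C. Kenyon, J. Noga and N. E. Young. Incremental medians via online bidding. *Algorithmica* 50, 2008.

[3] I. Dinur, E. Mossel and O. Regev. Conditional hardness for approximate coloring. *SIAM J. Computing* 39, 2009.

[4] L. Epstein and A. Levin. The benefit of preemption for single machine scheduling so as to minimize total weighted completion time. *Operations Research Letters* 44, 2016.

[5] P. Flajolet and R. Sedgewick. *Analytic Combinatorics*, Chapter IV. Cambridge University Press, 2009.

[6] R. Gandhi, M. M. Halldórsson, G. Kortsarz and H. Shachnai. Improved results for data migration and open shop scheduling. *ACM Trans. Algorithms* 2(1), 2006.

[7] R. Gandhi, M. M. Halldórsson, G. Kortsarz and H. Shachnai. Corrigendum: Improved results for data migration and open shop scheduling. *ACM Trans. Algorithms* 9(4), Article 34, 2013.

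[8] H. Hoogeveen, P. Schuurman and G. J. Woeginger. Non-approximability results for scheduling problems with minsum criteria. *INFORMS J. Computing* 13, 2001.

[9] S. Khot, D. Minzer and M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. *Annals of Mathematics* 198, 2023.

[10] Y.-A. Kim. Data migration to minimize the total completion time. *J. Algorithms* 55, 2005.

[11] A. Kumar, R. Manokaran, M. Tulsiani and N. K. Vishnoi. On LP-based approximability for strict CSPs. *Proc. SODA*, 2011.

[12] A. Lindermayr, Z. Liu and N. Megow. Polytope scheduling with groups: unified models and optimal guarantees. arXiv:2501.17682.

[13] J. Ma, M. Hu, Y. Chen, G. Lin and A. Zhang. Asymptotically tight approximability bounds for flow-shop scheduling and a 4/3 lower bound for open-shop scheduling. arXiv:2612.46012.

[14] M. Mastrolilli and O. Svensson. Hardness of approximating flow and job shop scheduling problems. *J. ACM* 58, 2011.

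[15] J. Mestre. Adaptive local ratio. *SIAM J. Computing* 39, 2010.

[16] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

[17] M. Queyranne and M. Sviridenko. Approximation algorithms for shop scheduling problems with minsum objective. *J. Scheduling* 5, 2002.

[18] L. Rohwedder and L. Schnaars. Graph scheduling with group completion times. arXiv:2606.31530.

[19] S. Sachdeva and R. Saket. Optimal inapproximability for scheduling problems via structural hardness for hypergraph vertex cover. *Proc. CCC*, 2013.

[20] D. P. Williamson, L. A. Hall, J. A. Hoogeveen, C. A. J. Hurkens, J. K. Lenstra, S. V. Sevast'janov and D. B. Shmoys. Short shop schedules. *Operations Research* 45, 1997.
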